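# Probabilistic Error Lower Bounds for Every Iterate of Constant Step-size Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Chen, Li and Zhu proved that Stochastic Gradient Descent (SGD) with a small constant step-size $\eta$ keeps a mean squared error of order at least $\eta$, if the gradients are Lipschitz and the noise does not vanish at the minimizer. We determine how likely a single iterate is to come closer. Assume Lipschitz gradients, a small step-size, and bounded noise of rank at least $m$ at the minimizer. For every iteration and radius, we find the largest possible probability of landing within that radius of the minimizer, over all such problems and starting points. The bounds match up to constants that depend on $m$ and the noise bound, but not on the dimension or sample size. At late iterations, the largest probability of an *exact* hit has order $(\eta/\log(1/\eta))^{m/2}$. Under strong convexity with a fixed condition number, it is $O(\eta^{(3/2-\varepsilon)m})$ for every $\varepsilon>0$.

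## 1 Introduction

With a constant step-size, SGD keeps fluctuating around a minimizer $\theta^\dagger$. Ding, Chen, Li and Zhu [1] showed, without convexity, that $\liminf_k\mathbb E|\theta_k-\theta^\dagger|^2\ge z_0^2$, with $z_0$ of order $\sqrt\eta$. They point out that this does not stop SGD from touching $\theta^\dagger$. They also suggest that it limits how precisely a data poisoner can control the trained model.

Both remarks concern the *small-ball probability* $\mathbb P(|\theta_k-\theta^\dagger|\le r)$. A lower bound on a second moment does not control it, because a few runs may carry all the error.

Several lines of work bear on this probability. For strongly convex objectives with extra smoothness, [2] studies the stationary law and [3, 4] prove Gaussian approximations. The sharp Wasserstein-1 error in [4] has order $\sqrt\eta$, so it cannot certify smaller probabilities. For random bi-Lipschitz maps of a compact manifold, [5] proves Hölder small-ball bounds with an unspecified exponent. For martingales with bounded increments and constant conditional variance, [6] proves a dimension-free bound with exponent one, at radii larger than one step. That bound can fail if the variance is chosen adaptively [7].

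For sums of $n$ independent terms, the question is the Littlewood–Offord problem. The classical rates are $n^{-1/2}$ [8], $n^{-m/2}$ in rank $m$ [9], and $n^{-3/2}$ for distinct scalar weights [10]. We prove nonlinear counterparts of these rates. To our knowledge they are new.

All our results assume Lipschitz gradients, a small step-size, and bounded noise of rank at least $m$ at $\theta^\dagger$.

1. For potentially non-convex objectives, we bound the small-ball probability of every iterate at every radius (Theorem 3.3). Examples match the bound up to constants (Theorem 3.4).
2. For strongly convex objectives, we show that after order $1/\eta$ iterations the Gaussian rate $(r/\sqrt\eta)^m$ holds down to radii of order $\eta^{2-\varepsilon}$ (Theorem 3.2). This is far below the length of one step.

## 2 Preliminaries

Let $f=\frac1J\sum_{j=1}^Jf_j$ on $\mathbb R^d$. From an arbitrary point $\theta_0$, SGD computes
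$$\theta_{k+1}=\theta_k-\eta\nabla f_{\gamma_k}(\theta_k),$$
where the $\gamma_k$ are independent and uniform on $\{1,\dots,J\}$. In the upper bounds, $\theta^\dagger$ may be any point with $\nabla f(\theta^\dagger)=0$. We write $\operatorname{avg}$ for a uniform average.

**Assumption 2.1.** $\nabla f$ is $\lambda$-Lipschitz and each $\nabla f_j$ is $L$-Lipschitz, where $0<\lambda\le L$.

**Assumption 2.2.** The matrix $\Sigma=\operatorname{avg}_j\nabla f_j(\theta^\dagger)\nabla f_j(\theta^\dagger)^\top$ has at least $m\ge1$ eigenvalues that are at least $\sigma^2>0$. Moreover, $|\nabla f_j(\theta^\dagger)|\le B\sigma$ for all $j$.

The next assumption is used only in Theorem 3.2.

**Assumption 2.3.** $f$ is $\lambda_{\min}$-strongly convex. The $f_j$ need not be convex.

**Example 2.1.** Every problem with $\Sigma\ne0$ satisfies Assumption 2.2 with $m=\operatorname{rank}\Sigma$ and suitable $\sigma,B$. In linear regression, this is the dimension spanned by the feature vectors with nonzero residual.

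Put
$$h=\eta\lambda,\qquad s=\eta L,\qquad z=\sigma\sqrt{\eta/\lambda},\qquad \rho=\frac r{\eta\sigma}.$$
Our step-size condition is
$$h\le h_0\quad\text{and}\quad\eta\le\lambda^2/L^3.\tag{1}$$
The positive constants $c,C,h_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $m$ and $B$ unless stated otherwise. Under (1), $z$ is comparable to the radius $z_0$ of [1].

In the variable $x_k=(\theta_k-\theta^\dagger)/(\eta\sigma)$, SGD applies the maps
$$T_j=\mathrm{id}-u_j,\qquad u_j(x)=\sigma^{-1}\nabla f_j(\theta^\dagger+\eta\sigma x).$$
With $\bar u=\operatorname{avg}_ju_j$, we have
$$\operatorname{Lip}u_j\le s\le h^{2/3},\qquad \operatorname{Lip}\bar u\le h\le s,\qquad \bar u(0)=0,\qquad |u_j(0)|\le B.\tag{2}$$

Each $T_j$ is a bijection. A *word* is a composition of the *letters* $T_j^{\pm1}$. If a word $W$ has length $N\le1/s$, then $W-\mathrm{id}$ is $O(sN)$-Lipschitz. For a sequence $w$ of indices, $T_w$ denotes the corresponding composition of the $T_j$.

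Let $R=h^{-0.6}$ and $\Omega=\{|x|\le R\}$. Since $sR\le h^{1/15}$, a letter moves each point of $2\Omega$ by at most $B+1$.

We use Azuma's inequality in its dimension-free form [11, Theorem 3.5]. A Euclidean martingale with $M_0=0$ and increments bounded by $b$ satisfies $\mathbb P(|M_n|\ge t)\le2e^{-t^2/(2nb^2)}$.

## 3 Main Results

The argument follows an energy that measures how often two independent runs nearly collide. Section 3.1 gives recursive inequalities for this energy. Sections 3.2 and 3.3 state their consequences with and without strong convexity.

### 3.1 Key Recursive Inequalities

Let $K(x)=(1+|x|^2)^{-m}$. It is a mixture of Gaussians, so it is positive definite in every dimension. Given $\alpha>0$ and a constant $C_0$ fixed below, set
$$\alpha_t=\alpha e^{-C_0ht},\qquad \langle\mu,\nu\rangle_t=\iint K\Big(\frac{x-y}{\alpha_t}\Big)\,d\mu(x)\,d\nu(y),$$
with associated norm $\|\cdot\|_t$.

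Let $\mu_0$ be a probability measure on $\Omega$, and let $\mu_{t+1}=(\operatorname{avg}_jT_j\mu_t)|_\Omega$. Thus $\mu_t$ is the law of SGD killed on leaving $\Omega$. Define
$$E_t=\|\mu_t\|_t^2,\qquad e_{t,j}=\|T_j\mu_t-\mu_{t+1}\|_{t+1}.$$

We read the letters of a word in the order in which they act, starting at *level* $t$. A letter $T_j$ raises the level by one and $T_j^{-1}$ lowers it by one. A crossing between levels $\tau$ and $\tau+1$ with index $j$ costs $e_{\tau,j}$. The total is $\operatorname{cost}_t(W)$. A finite family of words is *admissible* if none goes below its starting level and all end at the same level.

**Theorem 3.1.** *Under Assumptions 2.1–2.2 and (1), there is $C_0=C_0(m)$ such that*
$$\operatorname{avg}_je_{t,j}^2\le E_t-E_{t+1}.\tag{3}$$
*Moreover, for every admissible family of words of length at most $1/s$,*
$$\sqrt{E_t}\le C\operatorname{avg}_W\operatorname{cost}_t(W)+C\int\Big(\operatorname{avg}_{W,W'}K\Big(\frac{Wx-W'x}{\alpha}\Big)\Big)^{1/2}d\mu_t(x).\tag{4}$$

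**Remark 3.1.**

- Together, (3) and (4) force the energy to fall whenever short words spread a point widely.
- Treating such an energy as a Hilbert norm follows [5]. Turning growth into decay by telescoping along words is the method of Nash [12] and of Coulhon and Saloff-Coste [13].
- The shrinking scale $\alpha_t$ absorbs all the distortion of the maps. Its rate involves $\lambda$, not the larger constant $L$.

**Proof.** Fix $x,y$, and put $v=(x-y)/\alpha_{t+1}$ and $q=|v|^2/(1+|v|^2)$. By (2),
$$\frac{T_jx-T_jy}{\alpha_{t+1}}=v+\delta_j,\qquad|\delta_j|\le s|v|,\qquad|\operatorname{avg}_j\delta_j|\le h|v|.$$
We have $|\nabla K(v)|=2m|v|K(v)/(1+|v|^2)$. Within distance $|v|/2$ of $v$, we also have $\|\nabla^2K\|\le CK(v)/(1+|v|^2)$. Since $s^2\le h$, Taylor's formula gives a constant $C_0$ with
$$\operatorname{avg}_jK(v+\delta_j)\le K(v)(1+C_0hq).$$
For small $h$, the right side is at most
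$$K(v)\big(1-(1-e^{-2C_0h})q\big)^{-m}=K\Big(\frac{x-y}{\alpha_t}\Big).$$
Hence $\operatorname{avg}_j\|T_j\mu_t\|_{t+1}^2\le E_t$. Since $K\ge0$ and $\operatorname{avg}_jT_j\mu_t\ge\mu_{t+1}$, we also have $\operatorname{avg}_j\langle T_j\mu_t,\mu_{t+1}\rangle_{t+1}\ge E_{t+1}$. Expanding $e_{t,j}^2$ proves (3).

For positive measures, (2) gives
$$\langle T_j\mu,T_j\nu\rangle_{\tau+1}=e^{O(s)}\langle\mu,\nu\rangle_\tau.\tag{5}$$
While reading $W$, let $\tau$ be the current level, $\nu$ the current image of $\mu_t$, and $\Gamma=\langle\mu_\tau,\nu\rangle_\tau$. Initially $\Gamma=E_t$. By (5), $\|\nu\|_\tau\le C\sqrt{E_t}$ throughout.

Suppose a letter with index $j$ crosses between levels $\tau$ and $\tau+1$, in either direction, and changes $\Gamma$ to $\Gamma'$. Replacing $\mu_{\tau+1}$ by $T_j\mu_\tau$, and using Cauchy–Schwarz and (5), gives
$$\Gamma\le e^{Cs}\Gamma'+Ce_{\tau,j}\sqrt{E_t}.$$
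If $t'$ is the final level, it follows that
$$E_t\le C\langle\mu_{t'},W\mu_t\rangle_{t'}+C\sqrt{E_t}\operatorname{cost}_t(W).$$
Average over $W$. Since $E_{t'}\le E_t$, the averaged inner product is at most
$$\sqrt{E_t}\int\|\operatorname{avg}_W\delta_{Wx}\|_{t'}\,d\mu_t(x).$$
As $\alpha_{t'}\le\alpha$, this proves (4). ∎

### 3.2 Strongly Convex Objective Function

**Theorem 3.2.** *Let $0<\varepsilon<1/2$, and let $C,h_0$ depend also on $\varepsilon$ and $L/\lambda_{\min}$. Under Assumptions 2.1–2.3 and (1), for every $\theta_0$, $k\ge1/h$ and $r\ge0$,*
$$\mathbb P(|\theta_k-\theta^\dagger|\le r)\le C\Big(\frac rz+h^{3/2-\varepsilon}\Big)^m.$$

The proof is in Appendix C.

**Remark 3.2.**

- The first term is sharp for $r\le z$. Take $f_j(\theta)=\lambda|\theta|^2/2+\sigma\langle j,\theta\rangle$ with $j\in\{\pm1\}^m$. Each coordinate of $\theta_k$ has variance at most $z^2$, so some ball of radius $r$ has probability at least $c(r/z)^m$. Changing $\theta_0$ translates this ball to $\theta^\dagger$.
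- We do not claim that the second term is optimal.

### 3.3 Potentially Non-Convex Objective

Define
$$\ell=\log\Big(e+\frac1{\rho+h}\Big),\qquad n_*=\min\Big\{k,\frac\ell h\Big\},\qquad\Psi=\min\Big\{1,\frac{1+\rho}{\sqrt{n_*}}\Big\}.$$

**Theorem 3.3.** *Under Assumptions 2.1–2.2 and (1), for every $\theta_0$, $k\ge1$ and $r\ge0$,*
$$\mathbb P(|\theta_k-\theta^\dagger|\le r)\le C\,\Psi^m.$$

**Theorem 3.4.** *For every $m$ there are $c,h_0>0$ with the following property. Let $\lambda,\sigma,\eta>0$ with $\eta\lambda\le h_0$, and let $k\ge1$ and $r\ge0$. There are a starting point and a problem satisfying Assumptions 2.1–2.2, with $L=\lambda$ and $B=2\sqrt m$, for which*
$$\mathbb P(|\theta_k-\theta^\dagger|\le r)\ge c\,\Psi^m.$$
*The problem has $d\le2m$ and $J\le3^m$, and $\theta^\dagger$ is its unique global minimizer. For $r=0$, one problem, depending on $\eta$, serves for all $k$, with starting points in a bounded set.*

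Theorem 3.3 is proved in Appendix B and Theorem 3.4 in Section 4.

**Remark 3.3.** For $k\ge h^{-1}\log(1/h)$, the largest possible probability has the following order.

| Radius | Probability |
|---|---|
| $\eta\sigma\le r\le z$ | $(r/z)^m$ |
| $h\eta\sigma\le r\le\eta\sigma$ | $\big(h/\log(e+\eta\sigma/r)\big)^{m/2}$ |
| $0\le r\le h\eta\sigma$ | $\big(h/\log(1/h)\big)^{m/2}$ |

The first row turns the bound of [1] into a statement about a single run. For $\delta\ge\sqrt h$, the error exceeds $\delta z$ with probability at least $1-C\delta^m$.

The other rows limit the protection against poisoning. Consider an attacker who chooses the losses and the starting point. Asking for an exact hit, rather than accuracy of one step, costs this attacker only a factor of order $\log^{m/2}(1/h)$ in success probability.

## 4 Examples

We now prove Theorem 3.4. It suffices to treat $m=1$ and iterations $x\mapsto x-\nabla F_j(x)$ with $O(h)$-Lipschitz gradients, where the $\nabla F_j(0)$ have norm at most $1$ and mean square at least $2/3$.

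Indeed, we then set $f_j(\theta)=4\eta\sigma^2F_j(\theta/(2\eta\sigma))$ and add $m$ copies, acting on separate coordinates with independent indices. Replacing $h$ and $\rho$ by constant multiples changes $\Psi$ only by a constant factor.

### 4.1 Landing Exactly on the Minimizer

We work in the plane. The coordinate $x$ will perform a simple random walk, while $y$ acts as a clock. Define $\varphi,\psi,\chi$ by $\varphi(0)=\psi(0)=0$ and
$$\varphi'(x)=\operatorname{sign}(x)\operatorname{dist}(x,\mathbb Z),\qquad\psi'(y)=\min\{y,|y-8h^{-3}|\},\qquad\chi(y)=\int_{-\infty}^y(1-|v|)_+\,dv.$$
Let
$$F(x,y)=h\big[\varphi(x)+\psi(y)+\sin^2(\pi x/2)\chi(y)\big].$$
The gradient of $F$ is $O(h)$-Lipschitz, and $F>0$ except at the origin. At integer $x$,
$$\partial_xF=0,\qquad\partial_yF=h\big[\psi'(y)+\mathbf 1_{x\text{ odd}}\chi'(y)\big].$$
The extra push at odd sites lets the clock reach zero in finite time.

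Set $y_0=0$, and define $y_\tau$ by
$$y_\tau-h\big[\psi'(y_\tau)+\mathbf 1_{\tau\text{ odd}}\chi'(y_\tau)\big]=y_{\tau-1}.$$
The left side is an increasing bijection in $y_\tau$ that fixes $8h^{-3}$. Thus $y_1=h$, and the sequence increases and stays below $8h^{-3}$. As long as $y_{\tau-1}\le3h^{-3}$,
$$\frac{y_{\tau-1}}{1-h}\le y_\tau\le\frac{y_{\tau-1}+h}{1-h}.$$
The first index $n_0$ with $y_{n_0}\ge h^{-3}$ therefore satisfies
$$n_0\le5h^{-1}\log(1/h),\qquad y_{n_0+1}-y_{n_0}\ge h^{-2}.$$

We switch the noise on inside this one long step. Let $\zeta$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$G(x,y)=x\,\zeta(h^2|x|-1)\,\zeta\big(h^2(y-y_{n_0})\big),\qquad F_\pm=F\pm G.$$
Then $\nabla^2G=O(h^2)$. Moreover, $\nabla G=(1,0)$ if $|x|\le h^{-2}$ and $y\le y_{n_0}$, while $\nabla G=0$ if $y\ge y_{n_0+1}$.

Let $n=\min\{k,n_0\}$, and start at $(n\bmod2,\;y_k)$. By induction, the second coordinate equals $y_\tau$ when $\tau$ steps remain. While $\tau>n$, the first coordinate is frozen and $\chi'(y_\tau)=0$. While $\tau\le n$, the first coordinate is a simple random walk with the parity of $\tau$.

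The final second coordinate is therefore exactly $0$. By the usual binomial estimates,
$$\mathbb P(\text{final distance to the origin}\le\rho)\ge c\min\Big\{1,\frac{1+\rho}{\sqrt{\min\{k,n_0\}}}\Big\}.$$
For any fixed constants $D,D'$, this proves the theorem whenever $\ell\ge D^{-1}\log(1/h)$ or $k\le D'\ell/h$. In particular, it covers $r=0$.

### 4.2 The Remaining Radii

Suppose that $h<e^{-D\ell}$ and $k>D'\ell/h$. The constants $D\ge3$ and $D'$ will be chosen large, in that order. Let $N=\lceil\sqrt{\ell/h}\rceil$.

Let $U_0$ be the odd $1$-periodic function equal to $\min\{x,\frac12-x\}$ on $[0,\frac12]$. Take $F_j(x)=F(x)+jx$ for $j\in\{-1,0,1\}$, where $F'=hU$ and
$$U(x)=\begin{cases}U_0(x),&|x|\le\frac12,\\ U_0(x)/2,&\frac12\le|x|\le N,\\ x-N\operatorname{sign}(x),&|x|\ge N.\end{cases}$$
The unique global minimizer is $0$, and we start there.

Write $[x]=\lfloor x+\frac12\rfloor$. Inside $[-N,N]$ the drift does not change $[x]$, so $[x_t]$ moves as a walk with uniform steps in $\{-1,0,1\}$. Outside, the drift points inward. Set
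$$t_2=\lceil4(D+3)\ell/h\rceil,\qquad t_1=k-t_2.$$
For $D'$ large, $t_1\ge N^2+D\ell/h$.

*Reaching the middle.* The function $Y(x)=(|x|-N)_+^2$ satisfies $\mathbb EY(x_{t+1})\le(1-h)\mathbb EY(x_t)+1$. Hence $\mathbb EY(x_t)\le N^2$, and $|x_{t_1-N^2}|\le3N$ with probability at least $3/4$.

From there, comparison with the free walk shows that $[x_t]$ hits $0$ within $N^2$ steps with probability bounded below. It then stays in $[-N/3,N/3]$ for $N^2$ steps with probability bounded below. So $\mathbb P(|x_{t_1}|\le N/2)\ge c_*$ for an absolute constant $c_*>0$.

*Avoiding the local maxima.* Each half-integer in $[-N,N]$ is a critical point at which Theorem 3.3 applies. The probability that $x_{t_1}$ lies within $e^{-D\ell}$ of one of them is therefore at most
$$CN\sqrt{h/(D\ell)}\le C/\sqrt D.$$
Choose $D$ so that this is below $c_*/2$.

*Converging to the lattice.* While $|[x_t]|<N$, the distance $p=\operatorname{dist}(x_t,\mathbb Z)$ decreases by at least $\frac h2\min\{p,\frac12-p\}$ per step. Starting from $p\le\frac12-e^{-D\ell}$, after $t_2$ steps we have $p\le e^{-3\ell}\le\rho/2$. The last inequality uses $\rho+h\ge e^{-\ell}$ and $h<e^{-3\ell}$.

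Finally, $12N^2\le t_2\le CN^2$. From any site $|i|\le N/2+1$, the walk stays in $(-N,N)$ for $t_2$ steps and ends at a given site $|i'|\le N/2$ with probability at least $c/N$. This is the standard estimate from the first term of the sine expansion of the killed walk. Summing over $|i'|\le\min\{\rho,N\}/2$ gives
$$\mathbb P(|x_k|\le\rho)\ge c\min\{1,(1+\rho)/N\}.$$
This completes the proof of Theorem 3.4. ∎

## 5 Conclusion

For small step-sizes and bounded noise of rank at least $m$ at the minimizer, the mean-square bound of [1] extends to a small-ball bound for every iterate. Over potentially non-convex problems, this bound is optimal up to constants at every iteration and radius. The lower bounds in [1] have the same leading term with and without strong convexity, but the largest hitting probabilities in the two cases differ by a power of $\eta$. We have not determined the optimal hitting probability under strong convexity.

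## References

[1] Z. Ding, Y. Chen, Q. Li, X. Zhu. Error lower bounds of constant step-size stochastic gradient descent. arXiv:1910.08212, 2019.

[2] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48, 2020.

[3] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

[4] J. Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

[5] A. Gorodetski, V. Kleptsyn, G. Monakov. Hölder regularity of stationary measures. arXiv:2209.12342, 2022.

[6] J. R. Lee, Y. Peres, C. K. Smart. A Gaussian upper bound for martingale small-ball probabilities. *Ann. Probab.* 44, 2016.

[7] O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.* 19, 2014.

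[8] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[9] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[10] A. Sárközy, E. Szemerédi. Über ein Problem von Erdős und Moser. *Acta Arith.* 11, 1965.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

[12] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[13] T. Coulhon, L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoamericana* 9, 1993.

# Appendices

## A From Words to Small-Ball Bounds

In this appendix, $n$ is an integer with $1\le n\le\min\{k,\log(1/h)/(100h)\}$.

**Lemma A.1.** *Let $\xi_t$ be an adapted Euclidean process with $\xi_0\ne0$ and*
$$|\xi_{t+1}-\xi_t|\le(B+1)h^{0.55}|\xi_t|,\qquad\big|\mathbb E[\xi_{t+1}-\xi_t\mid\mathcal F_t]\big|\le h|\xi_t|.$$
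*Then $\mathbb P(|\xi_t|<e^{-2hn-1}|\xi_0|)\le h^{10m}$ for each $t\le n$.*

**Proof.** The increments of $\log|\xi_t|$ are $O(h^{0.55})$, with conditional mean at least $-h-Ch^{1.1}\ge-2h$. Azuma's inequality bounds the probability by $2\exp(-c/(nh^{1.1}))\le h^{10m}$. ∎

By (2), the lemma applies to the difference of two runs that use the same indices. It also applies to the process $(h^{-0.55},x_t)\in\mathbb R^{1+d}$.

**Lemma A.2.** *Let $\beta\in\{1,3\}$, $Q\ge1$, $\rho\le h^{-0.55}$ and $\rho e^{(C_0+2)hn}\le e\alpha$. Suppose that for every integer $1\le N\le\sqrt n$ there is a random admissible family of words of length $O(N)$ with these properties:*

*(a) For each word, the expected number of crossings between levels $t+i$ and $t+i+1$ with index $j$ is at most $\omega_i/J$. Here the $\omega_i$ are deterministic, common to the family, and $\sum_i\omega_i=O(N)$.*

*(b) For all $x\in\Omega$, $\ \mathbb E\operatorname{avg}_{W,W'}K((Wx-W'x)/\alpha)=O(QN^{-\beta m})$.*

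*Then $\mathbb P(|x_k|\le\rho)=O(Qn^{-\beta m/2})$.*

**Proof.** *Step 1: energy decay.* Take expectations in (4), and use (3), (a), (b) and Cauchy–Schwarz. This gives
$$E_t\le CQN^{-\beta m}+CN\sum_i\omega_i(E_{t+i}-E_{t+i+1}).$$
Average over $t_0\le t<t_0+AN^2$, where $A$ is an integer. Since $E_t$ is nonincreasing,
$$E_{t_0+AN^2}\le CQN^{-\beta m}+\frac CAE_{t_0}.$$
Fix $A$ with $C/A\le2^{-3m-1}$. Starting from $E_0\le1$, induction over $N=1,2,4,\dots$ gives $E_{2AN^2}\le CQN^{-\beta m}$. Hence $E_t\le CQt^{-\beta m/2}$ for $1\le t\le n$.

Put $\bar\rho=2\rho e^{2hn+1}$, so that $\bar\rho\le C\alpha_n$. For every initial probability measure on $\Omega$ and $1\le t\le n$, we obtain
$$(\mu_t\otimes\mu_t)\{|x-y|\le\bar\rho\}\le q(t):=CQt^{-\beta m/2}.\tag{6}$$

*Step 2: spread mass does not refocus.* Let $\nu$ have mass at most one, and suppose that $\nu\{y:|y-x|\le\bar\rho\}\le p$ for $\nu$-almost every $x$. Let $w$ be uniform of a given length at most $n$, and put $H_w=\{x:|T_wx|\le\rho\}$.

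Two points of $H_w$ at distance greater than $\bar\rho$ realize the exceptional event of Lemma A.1. Thus
$$\nu(H_w)^2\le p\,\nu(H_w)+X_w,\qquad X_w\ge0,\qquad\mathbb EX_w\le h^{10m}.$$
It follows that $\nu(H_w)\le p+\sqrt{X_w}$, and so
$$\mathbb E\,\nu(H_w)\le p+h^{5m}.\tag{7}$$

*Step 3: localization.* Suppose that $|x_k|\le\rho$, but $x_t\notin\Omega$ for some $t\in[k-n,k]$. Between times $t$ and $k$, the norm of $(h^{-0.55},x)$ is then multiplied by at most $\sqrt2\,h^{0.05}<e^{-2hn-1}$. By Lemma A.1, this has probability at most $(n+1)h^{10m}\le h^{5m}$. We may therefore discard runs that are outside $\Omega$ at any of these times.

*Step 4: iteration.* Begin with the law of $x_{k-n}$ restricted to $\Omega$. Stage $i=1,\dots,\lfloor\log_2n\rfloor$ receives a measure of mass $M_i\le4^{-m(i-1)}$ and evolves it, with killing, for $t_i=\lfloor2^{-i}n\rfloor$ steps. The stages use at most $n$ steps in total.

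At the end of stage $i$, call a point *heavy* if its closed $\bar\rho$-ball has mass greater than $4^mM_iq(t_i)$. By (6) and Markov's inequality, the heavy points have mass at most $4^{-m}M_i$. Pass them to the next stage.

By (7), the other points contribute at most $4^mM_iq(t_i)+h^{5m}$ to $\mathbb P(|x_k|\le\rho)$. The mass left after the last stage is at most $4^mn^{-2m}$. Altogether,
$$\mathbb P(|x_k|\le\rho)\le CQn^{-\beta m/2}\sum_{i\ge1}2^{-(2-\beta/2)mi}+Cn^{-2m}+(1+\log_2n)h^{5m}.$$
The series converges because $\beta\le3$, and the last two terms are $O(n^{-2m})$. ∎

## B Proof of Theorem 3.3

We first construct words that behave like translations by an $m$-dimensional lattice.

Draw independent uniform indices $i_1,j_1,\dots,i_m,j_m$. Let $V(x)$ be the matrix with columns $v_l(x)=u_{j_l}(x)-u_{i_l}(x)$. By Assumption 2.2, the distance from $v_l(0)$ to any fixed subspace of dimension less than $m$ has mean square at least $2$. This distance is at most $2B$, so it is at least $1$ with probability at least $1/(4B^2)$.

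Condition on each $v_l(0)$ being at distance at least $1$ from the span of its predecessors. This event has probability at least $(4B^2)^{-m}$. Under the conditioned law, which we use from now on, each index takes any given value with probability at most $C/J$.

The matrix $V(0)$ has bounded columns and Gram determinant at least $1$. Since $V$ is $O(s)$-Lipschitz and $sR$ is small, $|V(x)a|\asymp|a|$ for $x\in2\Omega$. Put
$$S_l=T_{j_l}^{-1}T_{i_l},\qquad S^a=S_m^{a_m}\cdots S_1^{a_1}.$$

**Lemma B.1.** *Let $|x|\le3R/2$, $1\le N\le h^{-0.55}$ and $a,a'\in\{0,\dots,N\}^m$. Then*
$$S^ax-S^{a'}x=V(x)(a-a')+O(sN|a-a'|).\tag{8}$$
*In particular, $|S^ax-S^{a'}x|\asymp|a-a'|$.*

**Proof.** Every intermediate point $y$ is within $O(N)$ of $x$, so
$$S_ly-y=u_{j_l}(S_ly)-u_{i_l}(y)=v_l(x)+O(sN).$$
The letters applied afterwards change this difference by $O(sN)$. This proves (8) when $a-a'$ is a coordinate vector. Summing along a shortest lattice path proves it in general. ∎

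We also use the elementary bound
$$\sum_{a\in\mathbb Z^m\setminus\{0\}}(1+|a|^2/\tau^2)^{-m}\le C\tau^m\qquad(\tau>0).\tag{9}$$

**Proof of the theorem.** We may assume $1+\rho\le\sqrt{n_*}$, and then $\rho\le h^{-0.55}$. Set
$$c_1=\min\Big\{\frac1{200},\frac1{C_0+2}\Big\},\qquad n=\min\{k,\lfloor c_1\ell/h\rfloor\}\asymp n_*,\qquad\alpha=1+\rho.$$
Since $\ell\le2\log(1/h)$, this $n$ is allowed in Appendix A. Moreover,
$$\rho e^{(C_0+2)hn}\le\rho e^\ell\le e\rho+1\le e\alpha.$$

Use the family $\{S^a:a\in\{0,\dots,N\}^m\}$. Its words cross only between their starting level and the next one, so condition (a) of Lemma A.2 holds with $\omega_0=CN$. By Lemma B.1 and (9), condition (b) holds with $\beta=1$ and $Q=\alpha^m$. Lemma A.2 gives
$$\mathbb P(|x_k|\le\rho)\le C(1+\rho)^mn_*^{-m/2}.\qquad∎$$

## C Proof of Theorem 3.2

Constants may now depend on $\varepsilon$ and $L/\lambda_{\min}$, so $h\asymp s\asymp\eta\lambda_{\min}$. The idea is to translate, run SGD, and translate back. Strong convexity shrinks the translation in between, which leaves a much finer displacement.

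**Lemma C.1.** *Let $w$ be uniform of length $M\le h^{-1/2}$, and put $Z_b=(S^b)^{-1}T_wS^b$. Let $|x|\le5R/4$, and let $b,b'\in\{0,\dots,\lfloor\delta M\rfloor\}^m$ be distinct. Suppose that $\delta>0$ is sufficiently small and $h$ is small in terms of $\delta$. Then*
$$c\,hM|b-b'|\le|Z_bx-Z_{b'}x|\le ChM|b-b'|.$$
*The upper bound always holds. The lower bound fails with probability at most $4e^{-c\delta^2M}$ over $w$. The constants $c,C$ do not depend on $\delta$.*

**Proof.** Put $y=S^bx$, $y'=S^{b'}x$ and $p=Z_{b'}x$. Then $T_wy=S^bZ_bx$ and $T_wy'=S^{b'}p$. Applying (8) at both $x$ and $p$ gives
$$S^bZ_bx-S^bp=\big[(T_wy-T_wy')-(y-y')\big]+O\big(h(\delta M+|p-x|)|b-b'|\big).\tag{10}$$
The left side has norm comparable to $|Z_bx-Z_{b'}x|$, and $|y-y'|\asymp|b-b'|$. The bracket is $O(hM|b-b'|)$, and $|p-x|=O(M)$. This proves the upper bound.

Along the run from $y'$, the increments are bounded and their conditional means have norm at most $2hR\le\delta/2$. By Azuma's inequality, $|T_wy'-y'|\le\delta M$ except with probability $2e^{-c\delta^2M}$. In that case $|p-x|=O(\delta M)$.

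Next consider the logarithm of the distance between the runs from $y$ and $y'$. Its increments are $O(h)$. By strong convexity, their conditional means are at most $-\eta\lambda_{\min}+Cs^2\le-ch$. Hence, except with probability $2e^{-cM}$,
$$|T_wy-T_wy'|\le e^{-chM}|y-y'|.$$
On both events, the bracket in (10) has norm at least $chM|b-b'|$, while the error term is $O(\delta hM|b-b'|)$. The lower bound follows for small $\delta$. ∎

**Proof of the theorem.** For $\rho\ge1$ the claim follows from Theorem 3.3, so let $\rho<1$. With $c_1$ as in Appendix B, we apply Lemma A.2 with
$$n=\lfloor c_1/h\rfloor,\qquad\alpha=\rho+h^{1-\varepsilon},\qquad Q=(\alpha/h)^m,\qquad\beta=3.$$
Fix $I$ with $2^{-I}\le\varepsilon$. Given $N\le\sqrt n$, put $N_i=\lceil N^{2^{1-i}}\rceil$ for $1\le i\le I$. Then
$$N_{i+1}^2\le4N_i,\qquad(N_1\cdots N_i)N_i\ge N^2,\qquad N_I\le2\alpha/h.\tag{11}$$

Draw independent uniform sequences $w_i$ of length $N_i$, and let $Z_b^{(i)}$ be the corresponding words from Lemma C.1. The family consists of all
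$$W=S^aZ^{(1)}_{b_1}\cdots Z^{(I)}_{b_I},\qquad a\in\{0,\dots,N\}^m,\quad b_i\in\{0,\dots,\lfloor\delta N_i\rfloor\}^m.$$
It is admissible, and its words have length $O(N)$. The factors $S_l^{\pm1}$ make $O(N)$ crossings, starting from $I+1$ deterministic levels. Each of the other $O(N)$ letters has a uniform index and a deterministic level. So condition (a) holds.

To check (b), fix $x\in\Omega$. By Lemma C.1, changing all the $b_l$ with $l>i$ moves $Wx$ by at most $C\delta h\sum_{l>i}N_l^2$. This is $O(\delta)$ for $i=0$ and $O(\delta hN_i)$ for $i\ge1$.

Fix $\delta$ small, and compare two words by the first entry in which their parameters $(a,b_1,\dots,b_I)$ differ.

- If this entry is $a$, Lemma B.1 gives $|Wx-W'x|\ge c|a-a'|$.
- If it is $b_i$, condition on the $w_l$ with $l>i$ and apply Lemma C.1. This gives $|Wx-W'x|\ge chN_i|b_i-b_i'|$, except with probability $4e^{-cN_i}\le CN^{-3m}$.

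Summing with (9), and including the pairs with equal parameters, we get
$$\begin{aligned}\mathbb E\operatorname{avg}_{W,W'}K\Big(\frac{Wx-W'x}\alpha\Big)\le{}&C\Big(\frac\alpha N\Big)^m+C\sum_{i=1}^I\Big(\frac{\alpha}{hN_i\cdot NN_1\cdots N_i}\Big)^m\\&+C(NN_1\cdots N_I)^{-m}+CN^{-3m}.\end{aligned}$$
By (11) and $hN^2\le1$, each term is $O(QN^{-3m})$. Thus (b) holds, and Lemma A.2 yields
$$\mathbb P(|x_k|\le\rho)\le C(\alpha/h)^mh^{3m/2}=C\big(\rho\sqrt h+h^{3/2-\varepsilon}\big)^m.$$
Since $\rho\sqrt h=r/z$, the theorem follows. ∎
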